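# A one-comparison proof of exact recovery by sure independence screening

Claude

*Autonomous unpublished manuscript*

## Summary

Xue & Zou (2011) showed that ranking the columns of a sub-Gaussian sensing matrix by marginal correlation retains the support of a sparse signal with high probability. We give a shorter proof that uses no threshold. One Chernoff bound controls the chance that an inactive column outranks an active one, and Markov's inequality controls the number of such pairs. The resulting error bound has one term instead of two and is smaller than the original for every value of the parameters. A change of normalization covers noisy measurements. We also show that the invertibility assumed by the recovery algorithm cannot be taken for granted, and that Gaussian elimination removes the need for it.

*Some key words*: Chernoff bound; Compressed sensing; Pairwise comparison; Sub-Gaussian random variable; Sure independence screening.

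## 1. Introduction

Compressed sensing seeks a sparse vector $x\in\mathbb R^p$ from measurements $y=\Phi x$, where $\Phi$ is an $n\times p$ matrix and $n<p$. The usual method is $\ell_1$ minimization (Candès & Tao, 2006; Donoho, 2006). For random $\Phi$, Xue & Zou (2011) proposed a faster method, aggressive betting, built on the sure independence screening of Fan & Lv (2008). Let $\phi_j$ be the $j$th column of $\Phi$ and put $\omega_j=y^{\mathrm T}\phi_j$.

*Step 1.* Rank the indices by decreasing $|\omega_j|$, breaking ties in any way, and let $\mathcal M_*$ consist of the first $n$.

*Step 2.* Return $\tilde x$, where $\tilde x_{\mathcal M_*}=\Phi_{\mathcal M_*}^{-1}y$ and all other coordinates vanish. Here $\Phi_{\mathcal M_*}$ is the matrix of selected columns.

Write $T=\{j:x_j\ne0\}$ and $s=|T|\geqslant1$. The set $\mathcal M_*$ is called a secure bet if it contains $T$. In that case $y=\Phi_{\mathcal M_*}x_{\mathcal M_*}$, so Step 2 returns $x$.

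The main theorem of Xue & Zou (2011) bounds the probability of success. Its proof places a threshold between the active and inactive correlations and shows that no correlation crosses it. Step 1, however, depends only on the order of the correlations. We work directly with that order, which leaves a single probability to estimate.

## 2. Theoretical properties of aggressive betting

### 2·1. Theoretical results

We write $z\in\mathrm{SG}(v)$ if $E(e^{tz})\leqslant e^{vt^2/2}$ for all real $t$. Such a variable has mean zero and variance at most $v$. The parameters $v$ add when independent variables are summed.

**Definition 1.** *A sub-Gaussian sensing matrix with scale factor $\sigma$ has independent entries $\phi_{kj}\in\mathrm{SG}(\sigma^2)$, each of variance $n^{-1}$.*

The entries need not be identically distributed. Put
$$
d=n\sigma^2,\qquad \rho=\frac{s\min_{j\in T}x_j^2}{\|x\|_2^2},
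$$
so that $\rho\leqslant1\leqslant d$.

**Theorem 1.** *Let $\Phi$ be a sub-Gaussian sensing matrix. With probability at least*
$$
1-2p\exp\left(-\frac{\rho n}{8d^2s}\right), \tag{1}
$$
*the set $\mathcal M_*$ is a secure bet. On this event aggressive betting recovers $T$ and $x_T$ whenever the inverse in Step 2 exists.*

Theorem 1 of Xue & Zou (2011) gives, for $0<\epsilon<1/2$, the probability
$$
1-se^{-c_1n}-2pe^{-c_2\rho n/s}, \tag{2}
$$
where $c_1=2^{-9/2}d^{-2}(\epsilon-1/2)^2$ and $c_2=\{(1+4\epsilon^2d^{-2})^{1/2}-1\}/4$. Since $(1+v)^{1/2}\leqslant1+v/2$,
$$
c_2\leqslant\frac{\epsilon^2}{2d^2}<\frac1{8d^2}. \tag{3}
$$
Thus (1) exceeds (2) for every $\epsilon$. Xue & Zou take the inverse in Step 2 to exist almost surely, and under that premise Theorem 1 contains their theorem. We remove the premise in § 2·2.

There are two main differences between the proofs. First, the threshold argument needs tail bounds for the squared norms of the active columns, for their cross terms and for the inactive correlations. It balances these through $\epsilon$, optimizes the Chernoff parameters and then estimates the resulting rate function. Here everything follows from the lower tail at zero of $\omega_i\pm\omega_j$, with $i\in T$ and $j\notin T$, and the Chernoff parameter is a fixed multiple of $x_i$. Secondly, we allow some pairs to be misranked. An active index can fall below rank $2s-1$ only if at least $s$ pairs are misranked, and this cancels the factor $s$ in the number of pairs. The threshold argument yields complete separation of the active and inactive correlations along the way, which recovery does not require. Our argument gives separation with $2p$ in (1) replaced by $2s(p-s)$.

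Earlier analyses of correlation ranking also use a threshold. Rauhut et al. (2008) treated Gaussian and Bernoulli matrices through moment bounds for chaos and Bernstein's inequality, with constants that do not yield (2). For Gaussian matrices, Fletcher et al. (2009) showed that, for fixed $\eta>0$, the first $s$ indices asymptotically form $T$ if $n>(8+\eta)\rho^{-1}s\log(p-s)$. Theorem 1 gives the same constant 8 for a secure bet whenever $d=1$, which includes Bernoulli matrices. The contrasts $\omega_i\pm\omega_j$ underlie the deterministic screening conditions of Wang et al. (2015) and Kazemitabar et al. (2019). Those papers pass to random designs through entrywise deviation bounds, whereas we apply the Chernoff bound to the contrast itself.

### 2·2. Singular selected matrices

If the entries of $\Phi$ have continuous distributions, all its $n\times n$ submatrices are almost surely invertible. This fails for discrete entries, but the difficulty disappears if Step 2 is carried out by Gaussian elimination in rank order. That is, go through $\mathcal M_*$ in order, discard each column lying in the span of its predecessors, solve for $y$ using the remaining columns, and set all other coordinates to zero. When $\Phi_{\mathcal M_*}$ is invertible, nothing is discarded and this is exactly Step 2.

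**Proposition 1.** (i) *If Step 2 is carried out in this way, then $\tilde x=x$ with probability at least (1) for every sub-Gaussian sensing matrix.*

(ii) *If a singular $\Phi_{\mathcal M_*}$ is instead counted as a failure, then for each $\epsilon\in(0,1/2)$ there are a sub-Gaussian sensing matrix and a signal for which the success probability is smaller than (2).*

Part (ii) shows that the original theorem needs either the invertibility premise or a rule for the singular case. Proposition 1 is not used in the proof of Theorem 1.

## 3. Sure independence screening with noisy measurements

Now let $y=\Phi x+e$. Step 2 is no longer exact, but a secure bet still reduces the dimension from $p$ to $n$ without losing an active column.

**Theorem 2.** *Let $\Phi$ be as in Theorem 1. Suppose that the errors $e_k\in\mathrm{SG}(d_e/n)$ are independent of each other and of $\Phi$, and put $\kappa=d_e/(d\|x\|_2^2)$. Then $T\subset\mathcal M_*$ with probability at least*
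$$
1-2p\exp\left\{-\frac{\rho n}{8d^2(1+\kappa)s}\right\}.
$$

The bound in Theorem 2 of Xue & Zou (2011) is (2) with $d^2$ replaced by $d^2(1+\kappa)$ in $c_2$. The calculation (3) shows that it too is improved for every $\epsilon$.

## Appendix

We begin with a bound for the contribution of one row to one comparison. Its ingredients are familiar. Replacing sub-Gaussian variables by normal ones is a standard device, versions of which appear in Xue & Zou (2011) and Rudelson & Vershynin (2013). The normal integral goes back to Craig (1936), and the inequality $e^{-v}\leqslant1-v+v^2/2$ for $v\geqslant0$ is used as in Maurer (2003).

**Lemma 1.** *Let $0<\xi\leqslant1\leqslant d$. Let $a,b\in\mathrm{SG}(d)$ and $z\in\mathrm{SG}\{d(1-\xi^2)\}$ be independent, with $E(a^2)=1$. Then, for $t=\xi/(3d^2)$,*
$$
E\exp\{-t(a-b)(\xi a+z)\}\leqslant\exp\{-\xi^2/(8d^2)\}.
$$

*Proof.* We first check that $E(a^4)\leqslant4d^2$. For $h>0$, the power series and $h^3\geqslant12h-16$ give
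$$
\frac{\sinh h}{h^2}\geqslant\frac1h+\frac h6+\frac{h^3}{120}\geqslant\frac1h+\frac{4h}{15}-\frac2{15}\geqslant\frac4{\sqrt{15}}-\frac2{15}>\frac89 .
$$
Taking $2h=(3/d)^{1/2}|a|$ and using $2\sinh^2h=\cosh(2h)-1$, we get $8E(a^4)/(9d^2)\leqslant e^{3/2}-1<32/9$, as required.

Now hold $a$ fixed. The exponent in the lemma is affine in each of $b$ and $z$ separately. Its exponential moment therefore does not decrease if we replace $b$, and then $z$, by independent centred normal variables of variances $d$ and $d(1-\xi^2)$. Put $D=a-b\sim N(a,d)$ and $w=t^2d^2(1-\xi^2)\leqslant1/9$. Integrating out $z$ and completing the square in $D$ bounds the conditional expectation by
$$
E_D\exp\left\{-t\xi aD+\frac{t^2d(1-\xi^2)}2D^2\right\}
=(1-w)^{-1/2}\exp\left(-\frac{t\xi-t^2d/2}{1-w}\,a^2\right). \tag{A1}
$$

Let $u=\xi^2/(4d^2)$. Then $t\xi-t^2d/2=4u/3-2u/(9d)\geqslant u$ and $(1-w)^{-1/2}\leqslant e^w\leqslant e^{u(1-\xi^2)/2}$. Hence (A1) is at most $e^{u(1-\xi^2)/2}e^{-ua^2}$. Finally,
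$$
E(e^{-ua^2})\leqslant1-u+2d^2u^2\leqslant e^{-u+u\xi^2/2},
$$
and the two exponents sum to $-u/2$. □

*Proof of Theorem 1.* Put $q=\exp\{-\rho n/(8d^2s)\}$. We may assume that $2pq<1$, which forces $n>8s\log2>2s$. By rescaling $x$ and changing the signs of columns together with their coefficients, we may also assume that $\|x\|_2=1$ and $x_i>0$ for $i\in T$. Then $x_i^2\geqslant\rho/s$ for $i\in T$.

Fix $i\in T$, $j\notin T$ and a sign. We have
$$
n(\omega_i\mp\omega_j)=\sum_{k=1}^n(a_k-b_k)(x_ia_k+z_k),
$$
where $a_k=n^{1/2}\phi_{ki}$, $b_k=\pm n^{1/2}\phi_{kj}$ and $z_k=n^{1/2}(y_k-x_i\phi_{ki})$. These $3n$ variables are independent, and each triple satisfies Lemma 1 with $\xi=x_i$. Therefore
$$
\mathrm{pr}(\omega_i\mp\omega_j\leqslant0)\leqslant E\{e^{-tn(\omega_i\mp\omega_j)}\}\leqslant q .
$$
If $|\omega_j|\geqslant|\omega_i|$, one of the two contrasts is nonpositive. So the number $N$ of pairs $(i,j)\in T\times T^c$ with $|\omega_j|\geqslant|\omega_i|$ satisfies $E(N)\leqslant2s(p-s)q$.

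Let $\mathcal M\subset\mathcal M_*$ consist of the first $2s-1$ indices. An active index outside $\mathcal M$ is preceded by at least $s$ inactive ones. By Markov's inequality,
$$
\mathrm{pr}(T\not\subset\mathcal M)\leqslant\mathrm{pr}(N\geqslant s)\leqslant2(p-s)q. \tag{A2}
$$
This proves the theorem. □

*Proof of Theorem 2.* Rescale $x$ and $e$ together so that $(1+\kappa)\|x\|_2^2=1$. The variable $z_k$ now includes $n^{1/2}e_k$, and its sub-Gaussian parameter is $d(\|x\|_2^2-x_i^2)+d_e=d(1-x_i^2)$, as before. Since $x_i^2\geqslant\rho/\{(1+\kappa)s\}$, the preceding proof applies with $\rho/(1+\kappa)$ in place of $\rho$. □

*Proof of Proposition 1.* (i) Keep $q$ and $\mathcal M$ from the proof of Theorem 1, with $2pq<1$. Suppose that $T\subset\mathcal M$ and that no active column lies in the span of the other columns in $\mathcal M$. Then elimination keeps every active column. The kept columns are linearly independent, so $\tilde x=x$.

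We bound the chance of such a linear dependence by the argument of Odlyzko (1988). Let $a$ be an entry of $n^{1/2}\Phi$ and $a'$ an independent copy. We have $E\{(a-a')^2\}=2$ and $E\{(a-a')^4\}=2E(a^4)+6\leqslant16d^2$. The Cauchy–Schwarz inequality gives $\mathrm{pr}(a\ne a')\geqslant1/(4d^2)$, so for every $c$,
$$
\mathrm{pr}(a=c)\leqslant\mathrm{pr}(a=a')^{1/2}\leqslant e^{-1/(8d^2)}.
$$
In a subspace of dimension at most $2s-2$, some $2s-2$ coordinates determine the rest. A column therefore lies in the span of $2s-2$ specified other columns with probability at most
$$
e^{-(n-2s+2)/(8d^2)}\leqslant q^se^{(s-1)/4}.
$$
There are $s$ choices of the active column and at most $p^{s-1}$ choices of $\mathcal M\setminus T$. Their total contribution is at most $sq(e^{1/4}pq)^{s-1}\leqslant sq$. Adding (A2) gives a failure probability of at most $2pq$.

(ii) Let $x=(1,0,\ldots,0)^{\mathrm T}$. Let $\phi_{11},\phi_{21},\phi_{31}$ be $N(0,n^{-1})$ and all other entries uniform on $\{\pm n^{-1/2}\}$. Then $d=s=\rho=1$ and $y=\phi_1$. Fix $h\in(0,1)$ with $30h^2<\min(c_1,c_2)$. For large $n$, the event $y_1,y_2,y_3\in[3h,4h]$ has probability at least $e^{-24h^2n}$. Condition on any $y$ in this event.

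Let $Q$ be the standard normal upper tail function. Choose $\tau$ so large that $3Q(\tau-5h)\leqslant h^2\alpha$, where $\alpha=Q(\tau-9h)/9$. For $j>1$, split the event $n^{1/2}|\omega_j|>\tau$ into $A_j$, on which the first three entries of $\phi_j$ are equal, and $B_j$, on which they are not.

The first three rows contribute at least $9h$ to $n^{1/2}\omega_j$ when these entries are all positive, and at most $5h$ in absolute value when their signs differ. The contribution of the other rows has a distribution free of $y$ that tends to $N(0,1)$. Thus, for large $n$,
$$
\mathrm{pr}(A_j\mid y)\geqslant\alpha,\qquad \mathrm{pr}(B_j\mid y)\leqslant h^2\alpha .
$$
Take $p-1=\lceil2n/\alpha\rceil$. By independence of the columns, no $B_j$ occurs with probability at least $(1-h^2\alpha)^{3n/\alpha}\geqslant e^{-6h^2n}$. Given this, the $A_j$ are independent and each has probability at least $\alpha$. By Chebyshev's inequality, at least $n$ of them occur with probability at least $1/2$.

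Every selected column, except possibly $\phi_1$, then has its first three entries equal. The first three rows of $\Phi_{\mathcal M_*}$ consequently have rank at most two. Hence $\Phi_{\mathcal M_*}$ is singular with probability at least $e^{-30h^2n}/2$. Since $p=O(n)$, this exceeds $e^{-c_1n}+2pe^{-c_2n}$ for large $n$. □
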